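# Lower Bounds for Minimum Weight $k$-Link Paths in Graphs with Few Violations of the Concave Monge Property

Claude

*Autonomous unpublished manuscript*

Let $G$ be a complete directed acyclic graph on $n$ vertices whose edge weights are read through an oracle and satisfy the adjacent concave Monge inequalities, except at $t$ known positions. For $t=0$, a minimum weight $k$-link path can be found in $O(n\log k)$ time. We study how quickly this speedup is lost as $t$ grows. The problem can be solved in $O(2^t n\log k)$ time. For $12\le k\le n/2$ and fixed $\varepsilon>0$, we prove the following unconditional lower bounds on the number of queries made by a randomized algorithm: (1) $\Omega(nk)$, if $t\ge 2\log k$ and $k\le n/\log n$; (2) $\Omega(n2^{(1-\varepsilon)t})$, if $t$ is at most a small enough multiple of $\log k$; (3) $\Omega(nk^{1-\varepsilon})$, for concave Monge graphs in which $O_\varepsilon(\log k)$ known edges are made lighter; (4) $\Omega(nk)$, for graphs with the convex Monge property.

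## 1. INTRODUCTION

Let $G$ be a directed acyclic graph (DAG) on the vertices $1,\dots,n$, with an edge of weight $w(i,j)$ for every $i<j$. For $1<i+1<j<n$, put

$$\Delta(i,j)=w(i,j+1)+w(i+1,j)-w(i,j)-w(i+1,j+1).$$

The DAG is *concave Monge* if all these numbers are nonnegative, and *convex Monge* if all are nonpositive. A *violation* is a pair $(i,j)$ with $\Delta(i,j)<0$. A *minimum $k$-link path* is a lightest path from $1$ to $n$ among those with exactly $k$ edges.

In this article we ask how many violations the fast algorithms for minimum $k$-link paths can be made to tolerate. An algorithm receives $n$, $k$, and a list of at most $t$ pairs that includes all the violations. It learns the weights by querying them one at a time. (Without the list, one negative edge hidden among zero weights already forces $\Omega(n^2)$ queries.) With probability at least $2/3$ it must return a minimum $k$-link path or, in a second version of the problem, only its weight. Let $Q(n,k,t)$ be the least worst-case expected number of queries. Our bounds hold for both versions. Throughout, $n$ is sufficiently large, $12\le k\le n/2$, and logarithms are binary.

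For $t=0$, dynamic programming with matrix searching [1] takes $O(nk)$ time. Bein, Larmore, and Park [5] and Aggarwal, Schieber, and Tokuyama [2] improved on this by searching for a charge per link under which an unrestricted shortest path has $k$ links. Schieber [11] obtained $n2^{O(\sqrt{\log k\log\log n})}$ time for $k=\Omega(\log n)$, and Chi and Lian [8] recently obtained $O(n\log k)$. For $t>0$, Chen [7] finds an unrestricted shortest path in $O((n+t)\log^3 n)$ time, and a minimum $k$-link path in $k$ times as long. It is natural to hope that this factor $k$ can also be removed, at least when $t$ is very small.

Our main result is that it cannot. Theorem 9 states that

$$Q(n,k,t)=\Omega\big(n\cdot\min\{2^{t/2},\;k,\;n/\log n\}\big).$$

Thus, for $k=\lfloor n/2\rfloor$, dropping $2\log n$ of the $\Theta(n^2)$ inequalities raises the complexity from $O(n\log n)$ to $\Omega(n^2/\log n)$, while the unrestricted problem remains nearly linear. We prove three further results.

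* The problem can be solved in $O(2^t n\log k)$ time, and the base $2$ is optimal. For suitable positive constants $\delta$ and $\delta_\varepsilon$, the lower bound improves to $\Omega(n2^t/t)$ when $t\ge2$ and $t\log t\le\delta\log k$, and to $\Omega(n2^{(1-\varepsilon)t})$ when $t\le\delta_\varepsilon\log k$ (Proposition 2 and Theorem 12).
* Lowering the weights of $O_\varepsilon(\log k)$ known edges of a concave Monge DAG can force $\Omega(nk^{1-\varepsilon})$ queries (Theorem 13).
* Convex Monge DAGs require $\Omega(nk)$ queries (Theorem 14). Hence the $O(nk\alpha(n))$ dynamic program based on [9], where $\alpha$ is the inverse Ackermann function, is nearly optimal. A bound of $O(n\alpha(n)\log^3n)$ for this case is stated in [13], where it is attributed to Aggarwal *et al.* Our theorem rules it out for general convex Monge DAGs.

All our hard instances have polynomially bounded integer weights, so the lower bounds also apply to weakly polynomial algorithms. For $t=0$ they give only $\Omega(n)$. We leave open the exact exponent for $t=\gamma\log k$ with constant $0<\gamma<2$.

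The closest earlier lower bounds known to us concern other problems. Axiotis and Tzamos [3] give an $\Omega(n^{3/2})$ bound for $k$-link paths to *all* destinations in a Monge DAG. Kociumaka and Polak [10] give conditional bounds for hop-bounded paths in general graphs, and Chen [7] gives conditional bounds for matrix products with polynomially many violations.

Our proofs share one plan. The algorithms of [2, 11] rely on swapping the suffixes of two paths when a link of one covers a link of the other. With $O(\log m)$ violations we build $m$ optimal paths whose links across one cut cover each other, although no swap there produces an optimal $k$-link path. As in [10], the number of links is what ties the two sides of the cut together. We then insert a Monge matrix at the cut, so that each of the $m$ paths makes a different diagonal of the matrix optimal. An algorithm has to inspect all these diagonals.

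Section 2 develops the properties of DAGs with few violations. Section 3 proves the lower bounds, and Section 4 gives three applications.

## 2. PROPERTIES OF GRAPHS WITH FEW VIOLATIONS

We identify a path from $1$ to $n$ with its set $Z$ of inner vertices. It has $k$ links when $|Z|=k-1$. For a nonempty interval $I$ of vertices, let $\operatorname{miss}(I)$ be $1$ if $Z\cap I=\emptyset$ and $0$ otherwise, and let $\operatorname{hit}(I)=1-\operatorname{miss}(I)$. We write $x_+=\max\{x,0\}$.

DEFINITION 1. An *interval function* on an ordered set of vertices is a function

$$f(Z)=c_0+\sum_I c(I)\operatorname{miss}(I).$$

A *toll* of $f$ is an interval $I$ with $|I|\ge2$ and $c(I)<0$.

Using intervals of one vertex, we may charge an arbitrary *price* for each vertex of $Z$ without creating a toll. The following correspondence is standard. For nonnegative coefficients it underlies the application to interval graphs in [2, 11].

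LEMMA 1. *For each interval function $f$ on $\{2,\dots,n-1\}$ there is a DAG in which the path $Z$ has weight $f(Z)$, and $\Delta(i,j)=c([i+1,j])$. In particular, its violations correspond to the tolls of $f$.*

*Proof.* Let $w(i,j)$ be the sum of $c(I)$ over $I\subseteq[i+1,j-1]$, plus $c_0$ if $i=1$. An interval missed by a path lies strictly between the ends of exactly one link, so the path weighs $f(Z)$. In $\Delta(i,j)$, all terms cancel except $c([i+1,j])$. ∎

We first record the upper bounds. We use the theorem of Chi and Lian [8] that a minimum $k$-link path in a concave Monge DAG can be found deterministically in $O(n\log(k+1))$ time, when queries and arithmetic take constant time. The decomposition in the proof is that of [7, Lemma 3.1].

PROPOSITION 2. *Given a list of at most $t$ pairs that includes all violations, a minimum $k$-link path can be found in $O(n\cdot\min\{2^t\log k,\,(t+1)k\})$ time.*

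*Proof.* For each violation $(i,j)$, call $I=[i+1,j]$ a toll and put $\gamma(I)=-\Delta(i,j)>0$. Define

$$w^+(i,j)=w(i,j)+\sum_{\text{tolls }I\subseteq[i+1,j-1]}\gamma(I).\tag{1}$$

By the computation in Lemma 1, $w^+$ is concave Monge. It can be evaluated in constant time after $O(n+t^2)$ preprocessing, using prefix sums indexed by the ranks of the ends of the tolls.

The weight of a path is the minimum, over all sets $T$ of tolls that it misses, of its $w^+$-weight minus $\sum_{I\in T}\gamma(I)$. So we try every $T$, delete the vertices of its tolls, and apply [8] to $w^+$ if at least $k+1$ vertices remain. Deletion preserves the Monge property, because each new inequality is a sum of old ones. This gives the first bound.

For the second, split the vertices into at most $t+1$ ranges, within each of which the set of tolls ending before $j$ does not depend on $j$. For $j$ in one range, $w(i,j)-w^+(i,j)$ depends only on $i$. Each of the $k$ rounds of the usual dynamic program therefore takes at most $t+1$ linear time matrix searches [1]. ∎

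From now on all coefficients are integers.

LEMMA 3. *Given interval functions $f_1,\dots,f_p$, there is a positive integer combination $\langle f_1,\dots,f_p\rangle$ of them that orders sets in the lexicographic order of $(f_1,\dots,f_p)$. Each of its tolls is a toll of some $f_i$.*

*Proof.* Let $K-1$ be the largest sum of the absolute values of the coefficients of any $f_i$. Two values of $f_i$ differ by at most $K-1$, so $\sum_iK^{p-i}f_i$ is as required. ∎

We apply Lemma 3 with $p\le3$, nested at most three deep, to functions with polynomially bounded coefficients. All resulting weights are therefore polynomially bounded.

A *layer* is an interval whose vertices are labeled $0,1,\dots$ in order. We use two functions without tolls. The first is

$$\operatorname{one}(I)=|Z\cap I|-1+2\operatorname{miss}(I).$$

It is nonnegative, and vanishes exactly when $|Z\cap I|=1$. For the second, let the layer $Y$ immediately follow the layer $X$. Let $\operatorname{gap}(X,Y)$ be the sum of $\operatorname{miss}(I)$ over the intervals that start in $X$ and end in $Y$. If $x$ is the last vertex of $Z$ in $X$ and $y$ is its first in $Y$, then

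$$\operatorname{gap}(X,Y)=(|X|-1-x)\,y.\tag{2}$$

LEMMA 4. *Let $Y$ immediately follow $X$, and let $T$ be an integer matrix on $X\times Y$ in which $T(a+1,b)-T(a,b)$ is nonincreasing in $b$. There is an interval function without tolls that equals $T(x,y)$ whenever $Z\cap X=\{x\}$ and $Z\cap Y=\{y\}$.*

*Proof.* Give the interval from vertex $a+1$ of $X$ to vertex $b$ of $Y$ the coefficient

$$T(a,b+1)+T(a+1,b)-T(a,b)-T(a+1,b+1)\ge0.$$

This interval is missed when $x\le a$ and $b<y$. The sum over the missed intervals telescopes to $T(x,y)-T(x,0)-T(|X|-1,y)+T(|X|-1,0)$. Prices and a constant cancel the last three terms. ∎

The next device exchanges the two halves of a layer, and adds a prescribed number of links to the paths that enter through the lower half.

DEFINITION 2. For $h,\lambda\ge1$, an *$(h,\lambda)$-rotation* consists of consecutive layers $X,Y_1,\dots,Y_\lambda,X'$, where $|X|=|X'|=2h$ and $|Y_l|=h$. Put $B=Y_1\cup\dots\cup Y_\lambda$. A set $Z$ is *regular* if it has exactly one vertex $x$ in $X$, exactly one vertex $x'$ in $X'$, and one of the following holds.

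1. $x<h$, $x'=x+h$, and $Z$ meets each $Y_l$ exactly in the vertex labeled $x$.
2. $x\ge h$, $x'=x-h$, and $Z$ misses $B$.

LEMMA 5. *There is an interval function on a rotation that is zero on regular sets and positive on all others. Its only possible toll is $B$, and it has no toll if $\lambda=1$.*

*Proof.* Let $X_{\rm hi}$ be the upper half of $X$, and $X'_{\rm lo}$ the lower half of $X'$. Put

$$\begin{aligned}f_1={}&\operatorname{one}(X)+\operatorname{one}(X')+\operatorname{one}(X_{\rm hi}\cup Y_1)+\operatorname{one}(Y_\lambda\cup X'_{\rm lo})\\&+\Big(\sum_l\operatorname{one}(Y_l)-\lambda\operatorname{miss}(B)\Big).\end{aligned}$$

Each of the five summands is nonnegative. Hence $f_1=0$ exactly when $Z$ has single vertices $x\in X$ and $x'\in X'$, and is of one of two kinds. A *passing* set has $x<h\le x'$ and a single vertex $y_l$ in each $Y_l$. A *skipping* set has $x'<h\le x$ and misses $B$.

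Write $X(a)$ for vertex $a$ of $X$, and similarly for the other layers. For each $0\le a\le h-2$, take the intervals

* from $X(a+1)$ to $Y_1(a)$;
* from $Y_l(a+1)$ to $Y_{l+1}(a)$, for $1\le l<\lambda$;
* from $Y_\lambda(a+1)$ to $X'(h+a)$;
* from $X(h+a+1)$ to $X'(a)$.

Let $f_2$ be the number of these intervals that are missed, minus $(h-1)(\lambda-1)\operatorname{miss}(B)$. A passing set hits all intervals of the fourth type, and has

$$f_2=(y_1-x)_++\sum_{l<\lambda}(y_{l+1}-y_l)_++(x'-h-y_\lambda)_+.$$

A skipping set hits those of the first and third types and misses those of the second, so it has $f_2=(x'-x+h)_+$. In both cases $f_2\ge0$, with equality exactly when the labels, reduced modulo $h$, do not increase along $Z$.

Finally, use prices to express $f_3=(x\bmod h)-(x'\bmod h)$. If $f_1=f_2=0$, then $f_3\ge0$, with equality exactly when $Z$ is regular. Thus $\langle f_1,f_2,f_3\rangle$ is the required function. Only $B$ can be a toll. If $\lambda=1$, the term $-\operatorname{miss}(B)$ of $f_1$ is outweighed by the term $2\operatorname{miss}(B)$ in $\operatorname{one}(Y_1)$, and $f_2$ has no negative term. ∎

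## 3. THE LOWER BOUNDS

We begin with a standard adversary argument. Let $G_e$ be the DAG obtained from $G$ by lowering the weight of the edge $e$ by $1$.

LEMMA 6. *Let $E$ be a set of edges, each on some minimum $k$-link path of $G$, such that no path contains two of them. An algorithm that succeeds with probability at least $2/3$ on $G$ and on every $G_e$, $e\in E$, makes at least $|E|/3-1$ queries on $G$ in expectation.*

*Proof.* In $G_e$ the optimum is smaller by $1$, and every minimum $k$-link path uses $e$. Run the algorithm on $G$ and on $G_e$ with the same random bits. With probability at least $1/3$ both runs succeed. In that event, either $e$ is queried, or the outputs coincide and so are a path through $e$. Sum over $e\in E$, noting that the output on $G$ contains at most one edge of $E$. ∎

DEFINITION 3. Let $f$ and $f'$ be interval functions on disjoint ordered sets $A$ and $A'$, which end with layers $U$ and $U'$ of $m$ vertices each. Call $(Z,Z')$ *optimal* if it minimizes $f(Z)+f'(Z')$ subject to $|Z|+|Z'|=q$. These data form a *coupler* of *order* $m$ and *quota* $q$ if there are exactly $m$ optimal pairs $(Z_z,Z'_z)$, $0\le z<m$, where $Z_z$ ends at vertex $z$ of $U$ and $Z'_z$ ends at vertex $z$ of $U'$. The *size* of the coupler is $|A|+|A'|$. Its tolls are those of $f$ and $f'$.

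LEMMA 7. *Given a coupler of order $m$, size at most $n/8$, and quota $q\le k-3$, there are an $n$-vertex DAG $G$ and a set $E$ of $\Omega(nm)$ edges as in Lemma 6, with the following properties.*

1. *Every minimum $k$-link path of $G$ induces an optimal pair of the coupler.*
2. *The DAG $G$ and all $G_e$, $e\in E$, have the same violations, with the same values of $\Delta$. Each violation corresponds to a toll of the coupler.*

*In particular, $Q(n,k,t)=\Omega(nm)$ if the coupler has at most $t$ tolls.*

*Proof.* Let $N=\lfloor n/8\rfloor$, so that $m\le N/2$. Arrange the inner vertices as follows: padding, then $A$, then two layers $X$ and $Y$ of $N$ vertices each, and then $A'$ in reverse order. There are at least $5n/8-2$ padding vertices. Mark $k-3-q$ of them.

Let $f_1$ be $\operatorname{one}(X)+\operatorname{one}(Y)$, plus the number of padding vertices on which $Z$ differs from the marked set. Let $f_2=f+f'$. Among the sets of size $k-1$, the lexicographic minimizers of $(f_1,f_2)$ correspond to the triples $(z,x,y)$, where $z$ specifies an optimal pair, $x\in X$, and $y\in Y$. By (2), on such a set

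$$\begin{aligned}&2\operatorname{gap}(U,X)+2\operatorname{gap}(X,Y)+2\operatorname{gap}(Y,U')\\&\qquad=2(m-1-z)x+2(N-1-x)y+2(N-1-y)(m-1-z).\end{aligned}$$

The mixed terms are $-2zx-2xy+2yz$. Prices on $X$ and $Y$ can express any functions of $x$ and of $y$. Prices on $U$, chosen in increasing order of label, can express any function of $z$. Adding suitable prices, we get a function $f_3$ without tolls whose value on these sets is

$$(x-y-z)^2.$$

Let $G$ be the DAG of $\langle f_1,f_2,f_3\rangle$. Its minimum $k$-link paths are the triples with $x-y=z$. Let $E$ consist of the edges from $x\in X$ to $y\in Y$ with $1\le y\le x\le N-2$ and $x-y<m$. Then

$$|E|=\sum_{z=0}^{m-1}(N-2-z)\ge m(N/2-1).$$

Lowering $(i,j)\in E$ changes four values of $\Delta$ by $1$ each. They belong to the intervals that start at $i$ or $i+1$ and end at $j-1$ or $j$. These intervals start in $X$ and end in $Y$, so their coefficients are $2$. Hence no violation is created or changed. ∎

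Note that both numerical conditions of Lemma 7 hold if the size of the coupler is at most $k/4$.

### 3.1. *Logarithmically Many Violations*

In our first coupler each side writes a number $z$ into the label of its last vertex, one bit at a time. The quota forces the two sides to write the same bits. Appending a bit with a Monge matrix incurs a cost that depends on the earlier bits, and we arrange for these costs to cancel between the sides.

LEMMA 8. *For every $d\ge0$ there is a coupler of order $m=2^d$, quota $m+6d+1$, and size at most $(d+12)m$, with at most $2d$ tolls. The tolls are pairwise disjoint.*

*Proof.* Put $\lambda_i=2^{d-1-i}$, for $0\le i<d$.

*Construction.* The set $A$ starts with a layer $L_0$ of one vertex. For $i=0,\dots,d-1$, append a $(2^i,\lambda_i)$-rotation, and call its first and last layers $M_i$ and $L_{i+1}$. Thus $|L_i|=2^i$, and $M_i$ immediately follows $L_i$.

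The set $A'$ has layers $L'_i$ and $M'_i$ arranged in the same way, except that two rotations lead from $M'_i$ to $L'_{i+1}$. The first is a $(2^i,\lambda_i+1)$-rotation. Its last layer is the first layer of the second, which is a $(2^i,1)$-rotation. We take $U=L_d$ and $U'=L'_d$. The sizes are

$$|A|=1+4(m-1)+dm/2,\qquad |A'|=1+8(m-1)+dm/2.$$

Let $f_1$ be the sum of $\operatorname{one}(L_0)$, $\operatorname{one}(L'_0)$, and the functions of Lemma 5 for all the rotations. It has at most $2d$ tolls, and they are disjoint. For $0\le x,y<2^i$ and $b\in\{0,1\}$, define

$$T_i(x,\,b2^i+y)=|x-y|+(1-2b)x.$$

As the second argument increases, $T_i(x+1,\cdot)-T_i(x,\cdot)$ takes the values $2,0,-2$ in this order. Lemma 4 therefore realizes $\lambda_iT_i$ on $L_i\times M_i$ and on $L'_i\times M'_i$ without tolls. Let $f_2$ be the sum of these $2d$ functions. The function $\langle f_1,f_2\rangle$ is a sum of a function on $A$ and a function on $A'$. We claim that it defines a coupler.

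*The quota.* Suppose that $f_1=0$. Let $b_i2^i+y_i$ and $b'_i2^i+y'_i$, with $0\le y_i,y_i'<2^i$, be the vertices chosen in $M_i$ and $M'_i$. These choices are arbitrary, and they determine the pair $(Z,Z')$. The vertices chosen in $L_i$ and $L'_i$ satisfy $x_0=x'_0=0$ and

$$x_{i+1}=(1-b_i)2^i+y_i,\qquad x'_{i+1}=b'_i2^i+y'_i.$$

Counting the chosen vertices gives

$$|Z|=2d+1+\sum_i\lambda_i(1-b_i),\qquad |Z'|=4d+1+\sum_i\lambda_i(1-b'_i).$$

Since $\sum_i\lambda_i=m-1$, the quota is met exactly when $\sum_i\lambda_i(1-b_i)=\sum_i\lambda_ib'_i$. By uniqueness of binary representations, this means that $b'_i=1-b_i$ for every $i$.

*The optimal pairs.* Assume that the quota is met, and put $e_i=|x_i-y_i|+|x'_i-y'_i|$. We have $x_{i+1}-x'_{i+1}=y_i-y'_i$, so by induction $|x_i-x'_i|\le\sum_{j<i}e_j$. Consequently,

$$f_2=\sum_i\lambda_i\big(e_i+(1-2b_i)(x_i-x'_i)\big)\ge\sum_je_j\Big(\lambda_j-\sum_{i>j}\lambda_i\Big)=\sum_je_j.$$

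Thus $f_2\ge0$, with equality exactly when all $e_j$ vanish. For each choice of the bits $b'_i$ there is exactly one such pair, and in it $x_d=x'_d=\sum_ib'_i2^i$. ∎

THEOREM 9. *For $12\le k\le n/2$ and $t\ge0$,*

$$Q(n,k,t)=\Omega\big(n\cdot\min\{2^{t/2},\,k,\,n/\log n\}\big).$$

*This holds even if the values of $\Delta$ at the violations are given and the corresponding intervals are pairwise disjoint.*

*Proof.* Take the largest $d\ge0$ with $2d\le t$, $2^d+6d+4\le k$, and $(d+12)2^d\le n/8$. Then $2^d=\Omega(\min\{2^{t/2},k,n/\log n\})$. Apply Lemmas 8, 7, and 6. ∎

### 3.2. *The Base of the Exponential*

Lemma 8 spends two tolls on each bit of $z$. We now reduce this to nearly one, at the expense of a larger size. The idea is to make $m$ sets of tolls tie for the optimum, each at a different charge per link.

A *profile* is a continuous function on $[0,m]$ that has integer values at integers and is linear between consecutive integers. Its *bend* at $y\in\{1,\dots,m-1\}$ is the increase of its slope at $y$. A convex profile with initial slope $\sigma$ and bends $\mu(y)\ge0$ equals

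$$\phi(x)=\phi(0)+\sigma x+\sum_y\mu(y)(x-y)_+.\tag{3}$$

The next lemma builds a convex function from sawtooth waves. This idea comes from Yarotsky's approximation of $x^2$ [12]; its connection with reflected Gray codes is developed in [4].

LEMMA 10. *Let $r\ge2$ and $d,g\ge1$ be integers. Put $m=r^d$, $\beta=2(g+1)(r-1)+1$, and $R=3\beta^d$. There are profiles $\theta$, $C_i$, and $\psi_{i,a}$, for $0\le i<d$ and $0\le a<r$, with $\psi_{i,0}=0$, and a bijection $z\mapsto(z_0,\dots,z_{d-1})$ from $\{0,\dots,m-1\}$ to $\{0,\dots,r-1\}^d$, with the following properties.*

1. *Each $C_i+\psi_{i,a}$ is convex, and every bend of $\theta$ is at least $2$.*
2. *On $[z,z+1]$ we have $\theta+\sum_i(gC_i+\psi_{i,z_i})=0$.*
3. *The slopes of $\theta$, and of every profile $\psi_{i,a}+\sum_jg_jC_j$ with integers $0\le g_j\le g$, lie in $[-R,R]$.*

*Proof.* Let $\rho_i(x)$ be the distance from $x$ to the nearest multiple of $2r^{i+1}$, and put $z_i=\lfloor\rho_i(z+\frac12)/r^i\rfloor$. Between consecutive multiples of $r^{i+1}$, the function $\rho_i$ is monotone, so $z_i$ distinguishes the $r$ subintervals of length $r^i$. Hence $z_{d-1},\dots,z_0$ successively locate $z$, and the map is a bijection.

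Put $p_i=2\beta^i$, and define

$$\psi_{i,a}=-p_i\sum_{b=1}^{a}(\rho_i-br^i),\qquad H_i=p_i\sum_{b=1}^{r-1}(\rho_i-br^i)_+,$$

$$C_i(x)=2(r-1)p_i\sum_{0<y<m,\ r^{i+1}\mid y}(x-y)_+,\qquad \theta=\sum_i(H_i-gC_i).$$

On $[z,z+1]$ we have $z_ir^i\le\rho_i\le(z_i+1)r^i$, and so $H_i=-\psi_{i,z_i}$. This proves the second property.

The profile $\psi_{i,a}$ bends only at multiples of $r^{i+1}$, and by at most $2(r-1)p_i$ in absolute value. Thus $C_i+\psi_{i,a}$ is convex. Now let $r^j$ be the largest power of $r$ that divides $y$. At $y$, the bend of $H_i-gC_i$ is zero for $i>j$, equals $p_j$ for $i=j$, and is at least $-(\beta-1)p_i$ for $i<j$. The bend of $\theta$ is therefore at least $p_j-(\beta-1)\sum_{i<j}p_i=2$.

Finally, the slopes of $H_i$, $C_i$, and $\psi_{i,a}$ are at most $2(r-1)p_ir^{d-1-i}$ in absolute value. The slopes in the third property are then bounded by

$$2(\beta-1)\sum_i\beta^ir^{d-1-i}\le\frac{2(\beta-1)}{\beta-r}\,\beta^d\le R,$$

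because $\beta-1\ge4(r-1)$. ∎

DEFINITION 4. Let $\phi$ be as in (3), and let $D$ be an integer with $D+\sigma\ge2$. A *pool* with profile $\phi$ and *offset* $D$ has $D+\sigma$ *fixed* vertices, and $\mu(y)$ *free* vertices of price $y$ for each $y$. One fixed vertex has price $-\phi(0)$, and the others have price $0$. The pool is *open* if all its fixed vertices are chosen, and *closed* if none of its vertices is chosen.

Let $W$ be the set chosen from an open pool. Then $|W|-D$ lies between the first and last slopes of $\phi$. Moreover, (3) gives

$$\operatorname{price}(W)-x(|W|-D)\ge-\phi(x).\tag{4}$$

For $x=z+\frac12$, equality holds exactly when the chosen free vertices are those of price at most $z$. In that case $|W|-D$ is the slope of $\phi$ on $[z,z+1]$.

We arrange a collection of pools as follows. One of them, the *base pool*, has the profile $\theta$ of Lemma 10. Each of $U$ and $U'$ consists of a fixed vertex of the base pool, followed by free vertices of that pool with prices $1,\dots,m-1$. This is possible because the bends of $\theta$ are at least $2$. Put $A'=U'$. The set $A$ contains all other vertices and ends with $U$. Every pool $P$ other than the base pool is an interval of $A$ that begins and ends with a fixed vertex.

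Write $Z$ for the set chosen from $A\cup A'$, and $F_P$ for the set of fixed vertices of $P$. Let $f_0$ be the number of unchosen fixed vertices of the base pool, plus the sum of $|F_P|\operatorname{hit}(P)-|Z\cap F_P|$ over the other pools. Then $f_0\ge0$, with equality exactly when the base pool is open and each other pool is open or closed. Its only tolls are these other pools.

LEMMA 11. *Let $S_0,\dots,S_{m-1}$ be sets of pools, each containing the base pool. Let $f_1\ge0$ be the sum of an interval function on $A$ and one on $A'$. Assume the following.*

1. *For each $z$, the profiles in $S_z$ sum to zero on $[z,z+1]$, and the offsets in $S_z$ sum to $q$.*
2. *A set of size $q$ has $f_1=0$ exactly when, for some $z$, the pools in $S_z$ are open and all others are closed.*

*Then $\langle f_1,\operatorname{price}\rangle$ defines a coupler of order $m$ and quota $q$.*

*Proof.* Consider a set of size $q$ with $f_1=0$, and let $S_z$ be its open pools. Sum (4) over these pools at $x=z+\frac12$. The result says that the total price is nonnegative. Equality holds only for the set that takes, in each of these pools, the fixed vertices and the free vertices of price at most $z$. That set does have size $q$, because the slopes sum to zero on $[z,z+1]$. Its price is zero, and it ends at vertex $z$ of both $U$ and $U'$. ∎

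THEOREM 12. *Let $12\le k\le n/2$.*

1. *There is a constant $\delta>0$ such that $Q(n,k,t)=\Omega(n2^t/t)$ whenever $t\ge2$ and $t\log t\le\delta\log k$.*
2. *For every fixed $\varepsilon>0$ there is $\delta_\varepsilon>0$ such that $Q(n,k,t)=\Omega(n2^{(1-\varepsilon)t})$ whenever $t\le\delta_\varepsilon\log k$.*

*Proof.* Let $g,s\ge1$, $d=gs$, and $L=\lceil\log(g+1)\rceil$, so that $2^{L-1}\le g<2^L$. We construct a coupler of order $2^d$ and size $(2g)^{O(d)}$ with at most $s(g+L)$ tolls.

Apply Lemma 10 with $r=2$. Divide the $d$ indices into groups $J_0,\dots,J_{s-1}$ of size $g$, and let $C^{(j)}=\sum_{i\in J_j}C_i$. Group $j$ receives the following pools.

* For each $i\in J_j$, a *data pool* of multiplicity $1$ and profile $C^{(j)}+\psi_{i,1}$.
* For each $\omega=1,2,4,\dots,2^{L-1}$, a *check pool* of multiplicity $\omega$ and profile $\omega C^{(j)}$.

The check pools will count the closed data pools in binary, as in Berger's code [6]. All these profiles are convex, with slopes in $[-R,R]$. Including the base pool, there are at most $2d+1$ pools.

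Put $D=(2d+1)R+2$. Give the base pool offset $D$, and give a pool of multiplicity $\omega$ in group $j$ offset $\omega(3g+1)^jD$. Set

$$q=D+D\sum_jg(3g+1)^j.$$

Suppose that $f_0=0$, and let $a_j\le3g$ be the total multiplicity of the open pools in group $j$. The number of chosen vertices is

$$D+D\sum_ja_j(3g+1)^j+\eta,\qquad\text{where }|\eta|\le(2d+1)R<D.$$

If this equals $q$, then $\eta=0$ and $a_j=g$ for every $j$. Each set of data pools extends in exactly one way to a set of pools with all $a_j=g$. Let $S_z$ be this extension of the data pools with $z_i=1$, together with the base pool. Its profiles sum to $\theta+\sum_i(gC_i+\psi_{i,z_i})$. Lemma 11 therefore applies with $f_1=f_0$. A pool has at most $R$ more vertices than its offset, so the size of the coupler is $O(d^2(3g+1)^s(2g+3)^d)=(2g)^{O(d)}$.

For the first assertion take $s=1$ and $g=t-\lceil\log t\rceil$. Then $g+L\le t$, and the order is at least $2^t/(2t)$. The size is $2^{O(t\log t)}$, which is at most $k/4$ if $\delta$ is small enough. Apply Lemma 7.

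For the second, fix $g$ with $g/(g+L)\ge1-\varepsilon$, and take $s=\lfloor t/(g+L)\rfloor$. If $s=0$, then $t$ is bounded and Theorem 9 suffices. Otherwise the order is at least $2^{(1-\varepsilon)t-g}$. The size is $(2g)^{O(t)}$, which is at most $k/4$ if $\delta_\varepsilon$ is small enough. Apply Lemma 7 again. ∎

### 3.3. *Few Changed Weights*

Repairing one violation as in (1) may change many weights. We next show that changing a few individual weights is almost as harmful.

THEOREM 13. *Fix $\varepsilon>0$, and let $12\le k\le n/2$. The minimum $k$-link path problem requires $\Omega(nk^{1-\varepsilon})$ queries on DAGs obtained from a concave Monge DAG by lowering the weights of $O_\varepsilon(\log k)$ edges. This holds even if the edges and the amounts are given.*

*Proof.* Apply Lemma 10 with $g=1$, so that $\beta<4r$. For every $i$ and $a$, create a pool $P_{i,a}$ with profile $C_i+\psi_{i,a}$. Give all pools, including the base pool, the offset $D=R+d+3$. Use $d+1$ fixed vertices of the base pool, outside $U$ and $U'$, as *separators* $v_0,\dots,v_d$. Between $v_i$ and $v_{i+1}$ place exactly the pools $P_{i,0},\dots,P_{i,r-1}$. Let

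$$f_1=f_0+\sum_i\Big(\sum_a\operatorname{hit}(P_{i,a})-1+2\operatorname{miss}\big(\textstyle\bigcup_aP_{i,a}\big)\Big).$$

The $i$th summand is nonnegative, and vanishes when exactly one of the pools $P_{i,a}$ is hit, and only then. Lemma 11 applies with $q=(d+1)D$, where $S_z$ consists of the base pool and the pools $P_{i,z_i}$. We obtain a coupler of order $r^d$ and size $O(rd(4r)^d)=O(r(8r)^d)$, whose tolls are among the pools $P_{i,a}$.

Fix $r$ with $\log r/\log(8r)\ge1-\varepsilon$, and take the largest $d\ge1$ for which this bound on the size is at most $k/4$. (If there is none, $k$ is bounded, and Theorem 9 with $t=0$ suffices.) Then $r^d=\Omega(k^{1-\varepsilon})$. Let $G$ and $E$ be given by Lemma 7, and let $w^+\ge w$ be the concave Monge weights in (1).

The weights $w$ and $w^+$ differ only on edges that jump over a whole pool $P_{i,a}$. A minimum $k$-link path of $G$ visits all separators, and both ends of one pool between each two consecutive separators. So if it uses such an edge, the edge goes from $v_i$ to the first vertex of some $P_{i,a}$, or from the last vertex of some $P_{i,a}$ to $v_{i+1}$. There are $2rd=O_\varepsilon(\log k)$ edges of these forms.

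Use $w$ on these edges and $w^+$ on all others. No path becomes lighter than in $G$, and the minimum $k$-link paths of $G$ keep their weight. Thus Lemma 6 applies to the new DAG with the same set $E$. By the second property in Lemma 7, lowering an edge of $E$ by $1$ leaves $w^+$ concave Monge. All the instances therefore have the stated form. ∎

### 3.4. *The Convex Case*

By Lemma 1, an interval function gives a convex Monge DAG if $c(I)\le0$ whenever $|I|\ge2$. The function $\operatorname{one}(I)$ is no longer available. We replace it by a count modulo $4$.

THEOREM 14. *For $12\le k\le n/2$, the minimum $k$-link path problem in convex Monge DAGs requires $\Omega(nk)$ queries.*

*Proof.* Let $m=\lfloor k/12\rfloor$ and $N=\lfloor n/10\rfloor$, so that $m\le N/2$. After some padding, place four layers $U,X,Y,V$, each divided into consecutive blocks numbered from $0$. The layers $U$ and $V$ have $m$ blocks of size $4$ each, $X$ has $N$ blocks of size $1$, and $Y$ has $N$ blocks of size $2$. Mark $k-8-4m\ge0$ padding vertices. There are enough of them because $k+4m+3N\le n$.

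Let $f_1$ be the sum of the following nonnegative functions.

* For each block $B$, the function $|B|\operatorname{hit}(B)-|Z\cap B|$. It vanishes exactly when $B$ is taken entirely or not at all.
* The sum of $\operatorname{hit}(I)$ over the nonempty suffixes $I$ of $U$, minus $|Z\cap U|$. It vanishes exactly when $Z\cap U$ is a prefix of $U$.
* The mirror image of this function, which requires $Z\cap V$ to be a suffix of $V$.
* Unit penalties for omitting the first vertex of $U$, the last vertex of $V$, or a marked vertex, and for taking an unmarked padding vertex.

A set of size $k-1$ with $f_1=0$ has $4m+7$ vertices in the four layers. Hence $|Z\cap X|+|Z\cap Y|\equiv3\pmod4$, and $|Z\cap Y|$ is even. Subject to this, $f_2=2|Z\cap X|+|Z\cap Y|$ is least exactly when $Z$ has one vertex $x$ of $X$ and one block $y$ of $Y$. Then $Z$ has $m+1$ blocks in $U\cup V$. They are the blocks $0,\dots,u$ of $U$ and $u,\dots,m-1$ of $V$, for some $0\le u<m$. Every triple $(u,x,y)$ occurs.

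By (2), on these sets

$$\begin{aligned}&-2\operatorname{gap}(U,X)-4\operatorname{gap}(X,Y)-\operatorname{gap}(Y,V)\\&\qquad=-8\big((m-1-u)x+(N-1-x)y+(N-1-y)u\big).\end{aligned}$$

The mixed terms are $8(ux+xy+yu)$. Adding prices gives a function $f_3$ with value $4(u+x+y-N+1)^2$ on these sets. In $f_1$, $f_2$, and $f_3$, no interval of two or more vertices has a positive coefficient. So the DAG of $\langle f_1,f_2,f_3\rangle$ is convex Monge.

Let $E$ consist of the edges from $x\in X$ to the first vertex of block $y$ of $Y$, where $x,y\ge1$ and $x+y=N-1-u$ for some $0\le u<m$. Each lies on a minimum $k$-link path, and $|E|=\sum_u(N-2-u)=\Omega(nk)$. Lowering one of them by $1$ changes four values of $\Delta$ by $1$ each. These belong to intervals from $X$ to $Y$, whose coefficients are $-4$. The DAG thus remains convex Monge, and Lemma 6 applies. ∎

## 4. APPLICATIONS

The following consequences concern costs given by an oracle. They do not give lower bounds for the explicitly presented coding and geometric problems treated in [11].

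*Application I. The reach of the known running times.* Let $k=n^{\Omega(1)}$ and $k\le n/2$. Proposition 2 and Theorem 9 together give the following thresholds.

| Running time | Attainable if and only if |
|---|---|
| $n(\log n)^{O(1)}$ | $t=O(\log\log n)$ |
| $n2^{O(\sqrt{\log k\log\log n})}$, as in [11] | $t=O(\sqrt{\log k\log\log n})$ |
| $nk^{o(1)}$ | $t=o(\log k)$ |

Indeed, $\min\{k,n/\log n\}=n^{\Omega(1)}$ in this range. Any of these running times therefore forces the minimum in Theorem 9 to be $2^{t/2}$.

*Application II. Partitions with rectangle corrections.* Chen [7, Corollary 3.8] considers segment costs given by a constant time Monge oracle together with $t$ corrections, each adding a constant on a rectangle of pairs $(i,j)$. An optimal partition into $k$ segments is computed in $O(k(n+t)\log^3n)$ time. By (1), the hard instances of Theorem 9 have this form, all with the same corrections. That running time is therefore optimal within a factor $O(\log^3 n)$ whenever $12\le k\le n/\log n$ and $2\log k\le t\le n$.

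*Application III. Segmentation with setup charges.* Suppose that a sequence is to be cut into $k$ segments with concave Monge costs. In addition, $t$ disjoint regions are given, and each region that contains a cut incurs a one-time positive charge. By (1), the weight of a path is, up to a constant, its $w^+$-weight plus $\gamma(I)$ for each toll $I$ that it hits. The tolls in Theorem 9 are disjoint, so its hard instances are segmentation problems of this kind. Thus, for $12\le k\le n/\log n$, at most $2\log k$ setup charges suffice to force $\Omega(nk)$ evaluations of the segment cost.
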